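# Too Many or Too Large? Order Splitting and Stealth Trading under Legal Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-period Kyle-type market with a binary asset value and civil penalties. The market maker sees the size of every anonymous order, and the insider may divide his purchase or sale among any number of orders. About $N$ liquidity traders submit orders whose sizes have a power tail of exponent $a>2$, and an order of $k$ shares adds $N^{-\beta}k^{\theta}$ to the insider's legal exposure, with $\beta>0$ and $0\le\theta\le1$. We prove that equilibria exist for every $N$ and that, off two boundary lines in the parameters, all equilibria, mixed ones included, have the same explicit limit. When $\theta<1$ and $\theta/a<\beta<1/2$, this limit displays the pattern known as the stealth trading hypothesis. The insider submits many medium-size orders, and orders of those sizes account for all price discovery while forming a vanishing share of volume. Within this range, stronger enforcement reduces the liquidity traders' loss by a power of $N$ and leaves the limiting informativeness of the price unchanged.

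## 1 Introduction

The purpose of this paper is to derive the stealth trading hypothesis from an equilibrium model of illegal insider trading. Barclay and Warner (1993) found that most of a stock's cumulative price change occurs on medium-size trades, although most trades are small, and Chakravarty (2001) confirmed the finding with audit trail data. The hypothesis has two parts: informed traders choose medium sizes, and trades of those sizes move prices.

Ma, Xia, and Zhang (2025) approached the first part by adding legal risk and a population of $N$ liquidity traders to the model of Kyle (1985). Their insider submits one order of size $z$, faces a prosecution hazard $\lambda(N^{-\beta}z)$, and trades with a market maker who sees the net order flow. Under civil penalties his order grows like $N^{\gamma}$, with *stealth index* $\gamma=\min\{\beta,1/2\}$. Whenever $\gamma<1/2$, however, the price converges to a constant. Price impact is likewise negligible in the limiting equilibria of the continuous-time model of Qiao and Xia (2026). In these limits the insider's trades do not move prices, so the second part of the hypothesis is left unexplained.

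The evidence concerns the sizes of individual trades, and the net order flow does not record them. We therefore let the market maker see the whole anonymous list of orders, which we call the *tape*, and we let the insider choose how many orders to submit and how large each one is. He then faces two dangers. With too many orders he is likely to be prosecuted. With orders that are too large he stands out on the tape, because few liquidity traders use those sizes. *Which sizes does he choose, and does the price learn from them?*

Order size is a choice variable in the sequential trade models of Easley and O'Hara (1987) and Ozsoylev and Takayama (2010), where informed traders use the sizes above a cutoff. Back and Baruch (2007) allow orders to be split over time. These models have no legal risk. DeMarzo, Fishman, and Hagerty (1998), Carré, Collin-Dufresne, and Gabriel (2022), and Kacperczyk and Pagnotta (2024) study enforcement, and the second of these describes a tradeoff between informative prices and small losses for the uninformed. Çetin, Lin, and Livieri (2026) study heavy tails in aggregate liquidity demand. Our limit game has white-noise order flow, as does the many-asset game of Keller and Tseng (2026), but it is indexed by order size and obtained as a limit of finite markets. We know of no earlier equilibrium theorem in which price discovery concentrates on an endogenous intermediate scale of order sizes.

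We work with one period, a binary value, civil penalties, and an insider who trades only in the direction of his information. Liquidity orders have a power tail with finite variance. The contributions are the following.

- We prove that equilibria exist. Off two boundary lines, we find the limit of *every* sequence of equilibria, with no restriction on mixing or on the market maker's beliefs off the equilibrium path (Theorems 4.1 and 6.1). The stealth index is
$$\gamma=\min\Big\{\frac{\beta}{\theta},\ \beta+\frac{(1-\theta)(1-2\beta)}{a-2\theta},\ \frac12\Big\},\tag{1.1}$$
with $\beta/0=\infty$. At $\theta=1$ this is the index of Ma, Xia, and Zhang.
- For $\theta<1$ and $\theta/a<\beta<1/2$, we obtain both parts of the hypothesis. The price remains informative, and all its information comes from medium-size orders (Theorem 5.1).
- In the same range, the limiting law of the price depends only on the prior, $a$, and $\theta$. It does not depend on $\beta$, the hazard function, or the penalty multiplier.

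The main difficulty is that the insider randomizes over configurations whose dimension grows with $N$, and the price may depend on any feature of the tape. We show that the limiting strategies of the two insider types, after a change of weights, satisfy the first-order conditions of a correlated equilibrium in a game with a concave potential. The idea that such equilibria must be pure is due to Neyman (1997). Concavity comes from the theorem of Prékopa (1973), which Ma, Xia, and Zhang apply to the insider's scalar problem. We give the argument in full, because the limiting strategies are initially only randomized shifts of white noise in the sense of Shamov (2016), and need not lie in the Cameron–Martin space.

Sections 2 and 3 present the model and its scaling, and Sections 4 to 6 state the results. The proofs are in Appendices A to D.

## 2 A Kyle model with order splitting and legal risk

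The asset value $V$ equals $1$ with probability $p_1=p\in(0,1)$ and $0$ with probability $p_0=1-p$. Order sizes lie in $\mathbb N=\{1,2,\dots\}$. A *basket* is a finitely supported map $\zeta:\mathbb N\to\{0,1,2,\dots\}$, where $\zeta(k)$ counts the orders of $k$ shares. Sell orders form side $0$ of the market and buy orders form side $1$.

The number of **liquidity traders** is Poisson with mean $N$. Independently of one another and of $V$, each buys $k$ shares with probability $f(k)$ and sells $k$ shares with probability $f(k)$, where $\sum_kf(k)=1/2$. Their orders form two baskets $\Xi=(\Xi_0,\Xi_1)$ with independent Poisson entries of means $Nf(k)$. We write $\mathbb Q$ for the law of $\Xi$.

The **insider** observes $V=v$, but not $\Xi$, and adds a basket $\zeta$ to side $v$. The resulting tape is $\omega=(\omega_0,\omega_1)=\Xi+_v\zeta$. The **market maker** observes $\omega$ and executes all orders at one price $P(\omega)\in[0,1]$.

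### 2.1 Prosecution mechanism and penalties

Fix $\beta>0$ and $\theta\in[0,1]$. The *exposure* of a basket is
$$u_N(\zeta)=N^{-\beta}\sum_kk^{\theta}\zeta(k),$$
and the insider is prosecuted with probability $1-e^{-\lambda(u_N(\zeta))}$, independently of $\Xi$.

When $\lambda(u)=u$, this means that each order is reviewed independently, with probability about $N^{-\beta}k^\theta$, so the number of reviews in the market is of order $N^{1-\beta}$. The case $\theta=0$ is uniform sampling of orders. The case $\theta=1$, in which only total volume matters, is the mechanism of Ma, Xia, and Zhang (2025).

A prosecuted insider pays $\chi\ge1$ times his profit. With $M_v(\zeta)=\mathbb E|v-P(\Xi+_v\zeta)|$ denoting his expected margin per share, his objective is
$$J_N(P;\zeta,v)=\big(\chi e^{-\lambda(u_N(\zeta))}-\chi+1\big)\,M_v(\zeta)\sum_kk\zeta(k).$$

**Assumption 2.1.**

*(i) $f(k)>0$ for all $k$, and $\sum_{k>x}f(k)\sim\kappa x^{-a}$ as $x\to\infty$, with $\kappa>0$ and $a>2$.*

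*(ii) $\lambda$ is convex and continuously differentiable on $[0,\infty)$, with $\lambda(0)=0$ and $\lambda'>0$ on $(0,\infty)$. Either $\chi>1$ or $\lambda$ is strictly convex.*

Put
$$\Lambda(u)=\big(\chi e^{-\lambda(u)}-\chi+1\big)^+,\qquad \mathsf e(u)=-\frac{u\Lambda'(u)}{\Lambda(u)}=\frac{\chi u\lambda'(u)}{\chi-(\chi-1)e^{\lambda(u)}} .$$
The function $\Lambda$ decays at least exponentially. It is strictly decreasing and strictly log-concave on the interval $[0,\bar u)$ where it is positive. Its elasticity $\mathsf e$ is an increasing bijection from $(0,\bar u)$ onto $(0,\infty)$.

### 2.2 Equilibrium definition

**Definition 2.1.** *An equilibrium is a triple $(\mu_0,\mu_1,P)$ of two probability laws on baskets and a price function such that:*

*(i) every basket in the support of $\mu_v$ maximizes $J_N(P;\cdot,v)$;*

*(ii) when the insider uses $\mu_V$, we have $P(\omega)=\mathbb E[V\mid\omega]$ at every tape of positive probability.*

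## 3 Scaling and limiting equilibrium

An informal count suggests the scales. Suppose the insider submits $m$ orders of size about $s$. Legal risk requires $ms^\theta\lesssim N^\beta$. The number of liquidity orders of comparable size fluctuates by $\sqrt{Ns^{-a}}$, so concealment requires $m^2\lesssim Ns^{-a}$. This is the square-root law for insertions into a Poisson stream (Soltani et al. 2020). Maximizing the volume $ms$ leads to three regimes.

| Regime | Parameters | Index $\gamma$ in (1.1) |
|---|---|---|
| I | $\theta=1$ and $\beta<\frac12$, or $\theta<1$ and $\beta<\theta/a$ | $\beta/\theta$ |
| II | $\theta<1$ and $\theta/a<\beta<\frac12$ | $(1-\eta)\beta+\eta/2$ |
| III | $\beta>\frac12$ | $\frac12$ |

In regime II both constraints bind, and we set
$$\eta=\frac{2(1-\theta)}{a-2\theta}\in(0,1),\qquad s_N=N^{\frac{1-2\beta}{a-2\theta}},\qquad m_N=N^{\frac{a\beta-\theta}{a-2\theta}},$$
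together with $\mathbb X=(0,\infty)$ and $\Pi(dx)=\kappa ax^{-a-1}dx$. In regime III we set $\eta=1$, $s_N=1$, $m_N=\sqrt N$, $\mathbb X=\mathbb N$, and $\Pi(\{k\})=f(k)$. In both regimes $m_N\to\infty$, $m_N^2=Ns_N^{-a}$, and $m_Ns_N=N^\gamma$.

In every regime, let
$$z_N(\zeta)=N^{-\gamma}\sum_kk\zeta(k),\qquad R_N(\zeta)=z_N(\zeta)\Lambda(u_N(\zeta)).$$
In regimes II and III, define the scaled basket, crowd intensity, and centered tape by
$$\tilde\zeta=\frac1{m_N}\sum_k\zeta(k)\delta_{k/s_N},\qquad \Pi_N=\frac N{m_N^2}\sum_kf(k)\delta_{k/s_N},$$
$$W^N_v(\phi)=\frac1{m_N}\sum_k\big(\omega_v(k)-Nf(k)\big)\phi(k/s_N).$$
Under $\mathbb Q$, the variable $W_v^N(\phi)$ has mean zero and variance $\int\phi^2d\Pi_N$. Assumption 2.1 gives $\Pi_N(x,\infty)\to\Pi(x,\infty)$ and $\Pi_N(x,\infty)\le Cx^{-a}$ for all $x>0$. Hence
$$\sup_N\int_{x\ge K}x^2\,d\Pi_N\le CK^{2-a}.\tag{3.1}$$

For a Radon measure $\zeta$ on $\mathbb X$, put $z(\zeta)=\int x\,d\zeta$. Put $u(\zeta)=\int x^\theta d\zeta$ in regime II and $u(\zeta)=0$ in regime III, and let $R(\zeta)=z(\zeta)\Lambda(u(\zeta))$. For baskets, $z_N(\zeta)=z(\tilde\zeta)$. Also $u_N(\zeta)=u(\tilde\zeta)$ in regime II, while $u_N\le N^{1/2-\beta}z_N$ in regime III.

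We identify a function $h$ with the measure $h\Pi$ and write $\|\cdot\|$ for the norm of $L^2(\Pi)$. A *profile* is a nonnegative $h\in L^2(\Pi)$ with $z(h)+u(h)<\infty$. Let $W=(W_0,W_1)$ be independent Gaussian white noises with $\operatorname{Var}W_v(h)=\|h\|^2$, and let $\mathcal E(h;w)=\exp(w(h)-\|h\|^2/2)$. A market maker who expects the profiles $h=(h_0,h_1)$ and observes $w=(w_0,w_1)$ sets the price
$$P_\infty(h;w)=\frac{p_1\mathcal E(h_1;w_1)}{p_0\mathcal E(h_0;w_0)+p_1\mathcal E(h_1;w_1)} .$$

**Definition 3.1.** *A limiting equilibrium is a pair of profiles $h=(h_0,h_1)$ such that each $h_v$ maximizes $R(g)\,\mathbb E|v-P_\infty(h;W+_vg)|$ over all profiles $g$.*

## 4 Main result: Convergence of all equilibria

Write $\operatorname{logit}x=\log(x/(1-x))$. For $D>0$, let $q_D$ be the probability density on $\mathbb R$ proportional to
$$\operatorname{sech}(y/2)\exp\big(-(y-\operatorname{logit}p)^2/(2D^2)\big),$$
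and put
$$\rho_1(D)=\int\frac{q_D(y)}{1+e^{-y}}\,dy,\qquad\rho_0(D)=1-\rho_1(D).$$

**Theorem 4.1.** *Let Assumption 2.1 hold.*

*(i) An equilibrium exists for every $N\ge1$.*

*(ii) In regimes II and III there is exactly one limiting equilibrium $(h_0^*,h_1^*)$. Its signal-to-noise ratio $D^2=\|h_0^*\|^2+\|h_1^*\|^2$ is the unique positive solution of*
$$D^2\rho_0(D)\rho_1(D)=\eta .\tag{4.1}$$
*Write $\rho_v=\rho_v(D)$ and $z_v^*=z(h_v^*)$. In regime II, both profiles have the exposure $u^*$ defined by $\mathsf e(u^*)=1-\eta$, and*
$$h_v^*(x)=\frac{\big(x-b_v^{1-\theta}x^\theta\big)^+}{\rho_vz_v^*},\qquad z_v^*=\frac{u^*b_v^{1-\theta}}{1-\eta},\qquad b_v=\Big(\frac{\kappa'(1-\eta)^2}{\rho_v(u^*)^2}\Big)^{\frac1{a-2\theta}},\tag{4.2}$$
*where $\kappa'=\kappa a(1-\theta)/((a-2)(a-1-\theta))$. In regime III, $u^*=0$, $h_v^*(x)=x/(\rho_vz_v^*)$, and $(z_v^*)^2=\sum_kk^2f(k)/\rho_v$.*

*(iii) In regime II or III, let $(\mu_0^N,\mu_1^N,P_N)$ be any sequence of equilibria. Conditionally on $V=v$, the insider's basket satisfies, in probability,*
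$$\tilde\zeta\to h_v^*\Pi\ \text{ vaguely},\qquad z_N(\zeta)\to z_v^*,\qquad u_N(\zeta)\to u^*.\tag{4.3}$$
*The price satisfies*
$$\operatorname{logit}P_N=\operatorname{logit}p+W_1^N(h_1^*)-W_0^N(h_0^*)-\tfrac12\|h_1^*\|^2+\tfrac12\|h_0^*\|^2+o_{\mathbb P}(1),\tag{4.4}$$
*and, given $V=v$, this converges in law to $\mathrm{Normal}\big(\operatorname{logit}p+(v-\tfrac12)D^2,\ D^2\big)$.*

*With $\Sigma=\lim_N\mathbb E[P_N(1-P_N)]$, the liquidity traders' expected loss is asymptotic to $(z_0^*+z_1^*)\Sigma N^\gamma$. The insider's expected net profit is asymptotic to $\Lambda(u^*)$ times this amount.*

The formulas are simplest when $p=1/2$. Then $\rho_0=\rho_1=1/2$, and in regime II
$$D^2=4\eta,\qquad\gamma=(1-\eta)\beta+\frac\eta2 .\tag{4.5}$$
In regime III, where legal risk is negligible, $D^2=4$ and (4.4) is linear in the net order flow. There we recover the symmetric equilibrium of the binary Kyle model with Gaussian noise.

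The number $\eta$ thus has two meanings in (4.5). It is the fraction of the unregulated signal-to-noise ratio that survives enforcement. It also locates the stealth index between the value $\beta$ of Ma, Xia, and Zhang and the value $1/2$ of Kyle.

For every $p$, equation (4.1) involves none of $\beta$, $\lambda$, $\chi$, or $\kappa$. Lowering $\beta$ within regime II therefore reduces the loss exponent from nearly $1/2$ to nearly $1/a$ without changing the limiting law of $(V,P_N)$. The insider responds to tighter enforcement with fewer and larger orders. He trades less in total, but he does so where the crowd is thinner, and the two effects on his visibility cancel.

**Example 4.1.** Take $p=1/2$, $a=3$, $\theta=0$, $\lambda(u)=u$, $\chi=3$, and any $\beta\in(0,1/2)$. The insider submits about $u^*N^\beta$ orders, where $9u^*=3-2e^{u^*}$, so $u^*\approx0.090$. Their sizes, in units of $N^{(1-2\beta)/3}$, have a limiting density proportional to $(x-b)^+x^{-4}$, with $b=b_0=b_1$. The stealth index is $(1+\beta)/3$, and $D^2=8/3$ for every such $\beta$.

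## 5 Empirical perspectives: The stealth trading hypothesis

In regime II we have $1\ll s_N\ll N^{1/a}$. The insider's orders are thus much larger than a typical liquidity order and much smaller than the largest one. For $K>1$, call an order *medium* if its size lies in $[s_N/K,Ks_N]$. Let $\omega^{\rm med}$ consist of the medium orders on the tape, and $\omega^{\rm rest}$ of all the others.

**Theorem 5.1.** *Under Assumption 2.1, every sequence of equilibria in regime II has the following properties.*

*(i) For each fixed $K$, the share of medium orders in total volume tends to zero in probability.*

*(ii) The price is informative, $\lim_N\operatorname{Var}P_N>0$, and its information comes from the medium orders:*
$$\lim_{K\to\infty}\limsup_{N\to\infty}\Big(\mathbb E\big|\mathbb E[V\mid\omega^{\rm med}]-P_N\big|+\mathbb E\big|\mathbb E[V\mid\omega^{\rm rest}]-p\big|\Big)=0 .$$

*(iii) The net order flow $Y_N=\sum_kk(\omega_1(k)-\omega_0(k))$ is asymptotically uninformative: $\mathbb E[V\mid Y_N]\to p$ in $L^1$.*

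By (4.4), the revision of the log-odds is asymptotically a sum over orders. It can therefore be attributed to size classes, as Barclay and Warner (1993) do for price changes. Given $V=v$, the limiting drift contributed by scaled sizes in $dx$ is $h_v^*(x)^2\,\Pi(dx)$. In Example 4.1 this density vanishes below $b$, peaks at $2b$, and decays like $x^{-2}$.

This concentration concerns the total contribution of each size class. The impact per share, which is proportional to $h_v^*(x)/x$, is nondecreasing in size. The largest orders contribute little because they are rare.

Assertion (iii) agrees with the finding of Ma, Xia, and Zhang (2025) that an insider with $\gamma<1/2$ disappears from the net order flow. Assertion (ii) shows that he need not disappear from the price.

## 6 Further discussions: Uninformative prices and scope

In regime I, legal risk alone limits the insider, and he can trade his preferred amount without being noticed on the tape.

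**Theorem 6.1.** *Let Assumption 2.1 hold in regime I. Define $u^*$ by $\mathsf e(u^*)=1/\theta$, and put $z^*=(u^*)^{1/\theta}$. Along every sequence of equilibria,*
$$P_N\to p,\qquad z_N(\zeta)\to z^*,\qquad u_N(\zeta)\to u^*$$
*in probability, and the net profit of type $v$ is asymptotic to $p_{1-v}z^*\Lambda(u^*)N^\gamma$. If $\theta<1$, the share of the insider's volume in his largest order tends to one in probability.*

At $\theta=1$ this is the limiting equilibrium of Ma, Xia, and Zhang (2025, Theorem 4.1) for a symmetric hazard rate. Their limit therefore survives both order splitting and a visible tape when exposure is exactly proportional to volume.

The results do not cover the limits on the boundary lines $\beta=1/2$ and, for $\theta<1$, $\beta=\theta/a$. We obtain no convergence rates and do not claim uniqueness at finite $N$. The proofs use the restriction of the insider to one side of the market, which excludes wash trades. Criminal penalties and liquidity orders of infinite variance are not treated.

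## 7 Conclusions

In this model, legal risk that grows less than proportionally with order size pushes the insider toward large orders, and the market maker's reading of the tape pushes him toward small ones. In regime II the two forces select an intermediate scale, on which both his trading and all price discovery concentrate in every equilibrium. Within that regime, the intensity of enforcement governs how much the insider takes from the crowd. How much the price learns is governed by the prior, the tail of the crowd's orders, and the sensitivity of surveillance to order size.

## Appendix A. Proof of Theorem 4.1, assertions (i) and (ii)

We first record some facts about an equilibrium $(\mu_0,\mu_1,P)$ at fixed $N$. Let $U_v=N^{-\gamma}\max_\zeta J_N(P;\zeta,v)$. It is nonnegative because the empty basket is allowed. Hence
$$R_N(\zeta)M_v(\zeta)\le U_v\ \text{ for all }\zeta,\quad\text{with equality on the support of }\mu_v.\tag{A.1}$$

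Every tape has positive $\mathbb Q$-probability. Let $A_v(\omega_v)$ be $p_v$ times the $\mathbb Q$-density of the tape given $V=v$. Under $\mathbb Q$, the variables $A_0,A_1$ are independent with means $p_0,p_1$. Bayes' rule reads $(A_0+A_1)P=A_1$. With the convention $0/0=0$,
$$|v-P|\ge\frac{A_{1-v}}{A_0+A_1},\qquad A_v|v-P|=\frac{A_0A_1}{A_0+A_1}\le\min\big\{A_{1-v},\sqrt{A_0A_1}\big\}.\tag{A.2}$$
It follows that, for every function $G\ge0$ of one basket,
$$p_v\,\mathbb E\big[G(\omega_v)\,|v-P|\ \big|\ V=v\big]\le p_{1-v}\,\mathbb E\,G(\Xi_v).\tag{A.3}$$

**Proof of assertion (i).** If $\Lambda(N^{-\beta})=0$, no basket is profitable, and no trade with $P\equiv p$ is an equilibrium. Suppose $\Lambda(N^{-\beta})>0$.

*Step 1: Truncation.* Restrict the insider to the finitely many baskets with at most $n$ shares. Price functions form a compact convex set in the product topology, and $J_N$ is continuous in $P$ by dominated convergence. The best-response correspondences and the correspondence $(\mu_0,\mu_1)\mapsto\{P:(A_0+A_1)P=A_1\}$ have closed graphs and nonempty convex values. The Kakutani–Fan–Glicksberg theorem gives an equilibrium $(\mu_0^n,\mu_1^n,P^n)$ of the restricted game, with values $U_v^n$.

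By the equality in (A.1), the bound $R_N\le z_N$, and (A.3),
$$p_vU_v^n\,\mu_v^n(z_N>t)\le p_{1-v}\,\mathbb E\big[z_N(\Xi_v);\,z_N(\Xi_v)>t\big].$$
Thus $(\mu_v^n)_n$ is tight along any subsequence on which $U_v^n$ is bounded away from zero.

*Step 2: Lower bounds.* Let $\iota$ be the basket with one order of one share. Either type can submit $\iota$ and produce the tape $(\iota,\iota)$ with a fixed positive probability. Their margins at that tape sum to one, so $\inf_n(U_0^n+U_1^n)>0$. Along a subsequence one of the values, say $U_0^n$, is bounded away from zero.

By tightness, along a further subsequence $\mu_0^n(\zeta')\ge c>0$ for a fixed basket $\zeta'$. At the tape $(\zeta',\iota)$, Bayes' rule gives
$$1-P^n\ge p_0c\,\mathbb Q\big(\Xi=(0,\iota)\big).$$
Type $1$ produces this tape with a fixed positive probability by submitting $\iota$. So $U_1^n$ is also bounded away from zero.

*Step 3: Limit.* Along a subsequence, $\mu_v^n\to\mu_v$ in total variation and $P^n\to P$ pointwise. Bayes' rule passes to the limit. A basket in the support of $\mu_v$ is optimal in the restricted game for all large $n$ in the subsequence, so it is optimal against $P$ among all baskets. ∎

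**Proof of assertion (ii).** We prove the formulas and uniqueness here. Existence follows from assertion (i) and Step 4 of Appendix B.

*Step 1: First-order conditions.* Let $h$ be a limiting equilibrium, and put $D^2=\|h_0\|^2+\|h_1\|^2$. A profile $g$ gives type $v$ the payoff $R(g)G_v(\langle g-h_v,h_v\rangle)$, where
$$G_v(d)=\mathbb E\frac1{1+e^{X_v+d}},\qquad X_v\sim\mathrm{Normal}\big(\operatorname{logit}p_v+D^2/2,\ D^2\big).$$
The maximal payoff is positive, so $R(h_v)>0$ and $D>0$.

The density of $X_1$ multiplied by $(1+e^y)^{-1}$ is proportional to $q_D(y)$. For $X_0$ the same product is proportional to $q_D(-y)$. Hence $-G_v'(0)/G_v(0)=\rho_v(D)$, which we abbreviate to $\rho_v$.

Write $z_v=z(h_v)$ and $u_v=u(h_v)$. The gradient of the logarithm of the payoff at $h_v$ is
$$\frac x{z_v}-\frac{\mathsf e(u_v)}{u_v}x^\theta-\rho_vh_v(x),$$
with the middle term absent in regime III. Adding bounded nonnegative functions of compact support shows that this gradient is nonpositive $\Pi$-a.e. Scaling $h_v$ shows that its integral against $h_v$ vanishes. Therefore
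$$\rho_vh_v(x)=\Big(\frac x{z_v}-\frac{\mathsf e(u_v)}{u_v}x^\theta\Big)^+,\qquad\rho_v\|h_v\|^2=1-\mathsf e(u_v),\tag{A.4}$$
again without the terms in $\mathsf e$ in regime III.

*Step 2: Explicit solution.* In regime II, put $\phi_b(x)=(x-b^{1-\theta}x^\theta)^+$. Integration gives
$$z(\phi_b)=\kappa'b^{2-a},\qquad u(\phi_b)=(1-\eta)\kappa'b^{1+\theta-a}.\tag{A.5}$$
By (A.4), $h_v=\phi_{b_v}/(\rho_vz_v)$ with $b_v^{1-\theta}=\mathsf e(u_v)z_v/u_v$. By (A.5), $z_v/u_v=b_v^{1-\theta}/(1-\eta)$. Hence $\mathsf e(u_v)=1-\eta$. Together with $\rho_vz_v^2=\kappa'b_v^{2-a}$, this gives (4.2). In regime III the stated formulas follow directly from (A.4).

In both regimes $\|h_v\|^2=\eta/\rho_v$. Summing over $v$ and using $\rho_0+\rho_1=1$ gives (4.1).

*Step 3: The root is unique.* Put $\ell=\operatorname{logit}p$ and $\tau=D^2$. By symmetry we may take $\ell\ge0$. We have $4\rho_0\rho_1=1-r^2$, where
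$$r=\int\tanh(y/2)\,q_D(y)\,dy\in[0,1).$$
Let $F(\tau,\ell)=\mathbb E\operatorname{sech}((\ell+\sqrt\tau Z)/2)$, with $Z$ standard normal. Differentiation and the heat equation give
$$r=-2\,\partial_\ell\log F,\qquad\partial_\tau\log F=\tfrac14\int\tanh^2(y/2)\,q_D(y)\,dy-\tfrac18 .$$

Under $q_D$, the density of $|y|$ is proportional to $\operatorname{sech}(y/2)e^{-y^2/(2\tau)}\cosh(\ell y/\tau)$ on $(0,\infty)$. The function $\partial_\ell\log\cosh(\ell y/\tau)$ is nondecreasing in $y>0$, so its covariance with $\tanh^2(y/2)$ is nonnegative. Thus $\partial_\ell\partial_\tau\log F\ge0$, which means $\partial_\tau r\le0$. It follows that $\tau(1-r^2)$ increases strictly and continuously from $0$ to $\infty$. Equation (4.1) has one positive root, and that root determines $h$. ∎

## Appendix B. Proof of Theorem 4.1, assertion (iii)

Fix a sequence of equilibria in regime II or III. We write $U_v^N$ and $A_v^N$ for the objects of Appendix A. By (A.2),
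$$\Sigma_N:=\mathbb E[P_N(1-P_N)]=\mathbb E_{\mathbb Q}\frac{A_0^NA_1^N}{A_0^N+A_1^N}=p_v\int M_v\,d\mu_v^N.\tag{B.1}$$
The middle integrand is bounded in $L^2(\mathbb Q)$, hence uniformly integrable. Constants $c,C>0$ do not depend on $N$.

We begin with three lemmas. A *step function* is a nonnegative finite linear combination of indicators of intervals $(x,x']$ with $0<x<x'<\infty$. Its *Poisson basket* has independent Poisson entries with means $Nf(k)g(k/s_N)/m_N$, where $g$ is the step function. Let $L_g^N(\omega_v)$ be the $\mathbb Q$-density of the tape when this basket is added to side $v$.

**Lemma B.1.** *For every step function $g$,*
$$\log L_g^N=W_v^N(g)-\tfrac12\|g\|^2+o_{\mathbb Q}(1),\qquad R(g)\,\mathbb E_{\mathbb Q}\big[L_g^N|v-P_N|\big]\le U_v^N+o(1).$$

**Proof.** The Poisson likelihood ratio satisfies
$$\log L_g^N=W_v^N\big(m_N\log(1+g/m_N)\big)+m_N^2\int\big(\log(1+g/m_N)-g/m_N\big)\,d\Pi_N,$$
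which gives the first claim.

The scaled Poisson basket has mean $g\Pi_N$, and the variances of $z_N$ and $u_N$ are $O(1/m_N)$. So $R_N\to R(g)$ in probability. By (A.1), $R(g)M_v(\zeta)\le U_v^N+(R(g)-R_N(\zeta))^+$. Averaging over the basket gives the second claim. ∎

**Lemma B.2.** *Let $y_K(\zeta)=\int_{x\ge K}x\,d\tilde\zeta$. For all large $N$, both $v$, and all $K\ge1$,*
$$c\le U_v^N\le C,\qquad\int\big(z_N+u_N+z_N^2M_v\big)\,d\mu_v^N\le C,\qquad\int y_K\,d\mu_v^N\le CK^{1-a/2}.$$

**Proof.** Let $G(\omega_v)=W_v^N(x\mathbf 1_{\{x\ge K\}})$. Then $y_K(\zeta)=G(\Xi_v+\zeta)-G(\Xi_v)$. By (A.3) and (3.1),
$$p_v\int y_K^2M_v\,d\mu_v^N\le2\,\mathbb E\,G(\Xi_v)^2\le CK^{2-a}.\tag{B.2}$$
We have $z_N\le u_N+y_1$, and $u\Lambda(u)$ is bounded, so $R_N\le C+y_1$. Hence $U_v^N=\int R_NM_v\,d\mu_v^N\le C$.

Suppose that $U_v^N\ge c$ along a subsequence. On the support of $\mu_v^N$ we then have $M_v\ge c/(C+y_1)$. Since $y^2/(C+y)\ge y-C$, (B.2) bounds $\int y_1\,d\mu_v^N$.

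On the support we also have $c\le(u_N+y_1)\Lambda(u_N)$. Since $u\Lambda(u)\to0$ as $u\to\infty$, this gives $u_N\le C+y_1$, and so $z_N\le C+2y_1$. The second bound of the lemma follows. The third follows from (B.2) and
$$\Big(\int y_K\,d\mu_v^N\Big)^2\le\int y_K^2M_v\,d\mu_v^N\cdot\int\frac{R_N}{U_v^N}\,d\mu_v^N .$$

It remains to exclude $U_v^N\to0$ along a subsequence. In that case Lemma B.1, applied to one $g$ with $R(g)>0$, gives $|v-P_N|\to0$ in $\mathbb Q$-probability. By (A.2) and uniform integrability, $\Sigma_N\to0$. The same lemma applied to type $1-v$ gives $U_{1-v}^N\ge c$, so the bounds above hold for that type. Then (B.1) and Jensen's inequality give
$$\Sigma_N\ge p_{1-v}U_{1-v}^N\Big/\int R_N\,d\mu_{1-v}^N\ge c,$$
a contradiction. ∎

We next fix a concrete space for the white noise. In regime II, choose $x_0>0$, and let $\mathcal I_n$ consist of the *cells*
$$\big(x_02^{j2^{-n}},\ x_02^{(j+1)2^{-n}}\big],\qquad -n2^n\le j<n2^n .$$
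In regime III, let $\mathcal I_n$ consist of $\{1\},\dots,\{n\}$. Let $\Omega$ be the Polish space of finitely additive real functions on the cells, with the product topology. Let $\mathcal G_n$ be generated by the coordinates in $\mathcal I_n$, and let $\Gamma$ be the law of one white noise on $\Omega$. Let $\mathcal S$ be the set of nonnegative finite linear combinations of indicators of cells.

For a Radon measure $\zeta$ with $z(\zeta)+u(\zeta)<\infty$, put
$$\zeta^n=\sum_{I\in\mathcal I_n}\frac{\zeta(I)}{\Pi(I)}\mathbf 1_I\in\mathcal S .$$
Then $R(\zeta^n)\to R(\zeta)$. For a finite measure $\nu$ on such $\zeta$, let $\Gamma_\nu=\int\mathrm{Law}(W+\zeta)\,\nu(d\zeta)$. Its $\Gamma$-density on $\mathcal G_n$ is $\int\mathcal E(\zeta^n;\cdot)\,\nu(d\zeta)$. Call $\nu$ *hidden* if $\Gamma_\nu\ll\Gamma$.

The same definitions apply to pairs, on $\Omega^2$. For pairs we write $R(\zeta)=R(\zeta_0)R(\zeta_1)$, $W(g)=W_0(g_0)+W_1(g_1)$, and $\|g\|^2=\|g_0\|^2+\|g_1\|^2$.

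**Lemma B.3.** *The following hold for single measures and for pairs.*

*(a) For every $\nu$ there is a Borel set $T$ such that $\Gamma_{\nu|_T}$ is the absolutely continuous part of $\Gamma_\nu$.*

*(b) If $\zeta,\zeta'$ are independent with the same hidden law, then $(\zeta+\zeta')/2$ has a hidden law. So does $(1-t)\zeta+tg$, for $t\in[0,1]$ and $g\in\mathcal S$.*

*(c) Let $G\ge0$ be Borel and $0<U<\infty$. If $R(g)\,\mathbb E\,G(W+g)\le U$ for all $g\in\mathcal S$, and $\nu$ is hidden, then $R(\zeta)\,\mathbb E\,G(W+\zeta)\le U$ for $\nu$-a.e. $\zeta$. Here $0\cdot\infty=0$.*

**Proof.** (a) Consider the countable group of translations by rational linear combinations $g$ of indicators of cells. If a Borel set $F$ is invariant under this group, the Cameron–Martin formula gives $\mathbb E[\mathbf 1_F(W)\mathcal E(g;W)]=\Gamma(F)$ for all such $g$. By uniqueness of Laplace transforms, $\Gamma(F\mid\mathcal G_n)$ is constant for every $n$. So $\Gamma(F)\in\{0,1\}$.

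Now take a $\Gamma$-null set carrying the singular part of $\Gamma_\nu$, and let $F$ be the union of its translates. This set is null, and each $F-\zeta$ is invariant. The set $T=\{\zeta:\Gamma(F-\zeta)=0\}$ has the required property.

(b) With $W',W''$ independent copies of $W$,
$$W+\tfrac12(\zeta+\zeta')\overset d=\tfrac12(W+\zeta)+\tfrac12(W'+\zeta')+2^{-1/2}W'',$$
$$W+(1-t)\zeta\overset d=(1-t)(W+\zeta)+\sqrt{1-(1-t)^2}\,W' .$$
The linear maps on the right carry products of $\Gamma$ to $\Gamma$, so they preserve absolute continuity. Translation by $tg$ does too.

(c) By monotone convergence we may assume $G\le C$. For a Borel set $T$, let $L$ be the density of $\Gamma_{\nu|_T}$. Martingale convergence gives
$$\int_T\mathbb E\,G(W+\zeta^n)\,d\nu=\int G\,\mathbb E_\Gamma[L\mid\mathcal G_n]\,d\Gamma\ \longrightarrow\ \int_T\mathbb E\,G(W+\zeta)\,d\nu .$$
The left side is at most $\int_T\min\{C,U/R(\zeta^n)\}\,d\nu$, which tends to $\int_T\min\{C,U/R(\zeta)\}\,d\nu$. Since $T$ is arbitrary, the claim follows. ∎

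**Proof of assertion (iii).** It suffices to show that every subsequence has a further subsequence along which the conclusions hold.

*Step 1: Passage to the limit.* By Lemma B.2 we may assume that $U_v^N\to U_v\in(0,\infty)$. We may also assume that, under $\mu_v^N$, the triple $(\tilde\zeta,z_N,u_N)$ converges in law to some $(\zeta,z_\infty,u_\infty)$, with the vague topology on measures. Let $\mu_v$ be the law of $\zeta$.

Lower semicontinuity gives $u_\infty\ge u(\zeta)$. The expected scaled volume above $K$ is at most $CK^{1-a/2}$. The scaled volume below $1/K$ is at most $K^{\theta-1}u_N$ in regime II and is zero in regime III. Hence $z_\infty=z(\zeta)$. Since $M_v=U_v^N/R_N\le1$ on the support, we obtain $R\ge U_v$ $\mu_v$-a.s. and
$$\Sigma:=\lim_N\Sigma_N=p_v\,\mathbb E\frac{U_v}{z(\zeta)\Lambda(u_\infty)}\ \ge\ p_v\int\frac{U_v}R\,d\mu_v>0 .\tag{B.3}$$
Equality holds only if $u_\infty=u(\zeta)$ a.s.

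In regime II, only countably many points are atoms of $\zeta$ with positive probability. Choose $x_0$ so that no endpoint of a cell is such a point, for either $v$. Then $\tilde\zeta$ also converges in law in $\Omega$.

By the central limit theorem and tightness, we may assume that $(W_v^N,A_v^N)$ converges in law under $\mathbb Q$ to $(W_v,A_v)$, independently across $v$. We do not yet know that $A_v$ is a function of $W_v$. Define
$$\psi_v(y)=\mathbb E\frac{A_{1-v}}{A_{1-v}+y},\qquad y\ge0 .$$
By (B.1), $\Sigma=\mathbb E[A_v\psi_v(A_v)]$. Since $\Sigma>0$, the variable $A_{1-v}$ is not a.s. zero. So $\psi_v$ is convex, strictly decreasing, and at most $1$. The map $(y,y')\mapsto y'/(y+y')$ is lower semicontinuous, so Lemma B.1 and (A.2) give
$$R(g)\,\mathbb E\big[\mathcal E(g;W_v)\psi_v(A_v)\big]\le U_v,\qquad g\in\mathcal S.\tag{B.4}$$

*Step 2: The price uses only the Gaussian limit of the tape.* Fix $v$ and omit it from the notation in this step, except in $p_v$. For bounded continuous $G\ge0$ on $\Omega$,
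$$\mathbb E[A\,G(W)]\le\lim_N\mathbb E_{\mathbb Q}\big[A^NG(W^N)\big]=p_v\int G\,d\Gamma_\mu .$$
Hence $\mathbb E[A\mid W]\le\bar A$, where $\bar A=\bar A(W)$ is the density of the absolutely continuous part of $p_v\Gamma_\mu$.

Take $T$ from Lemma B.3(a). Apply Lemma B.3(c) to $G(W)=\mathbb E[\psi(A)\mid W]$ and $\nu=\mu|_T$, using (B.4). With (B.3), this gives
$$\mathbb E[\bar A\psi(A)]\le p_v\int_T\frac UR\,d\mu\le p_v\int\frac UR\,d\mu\le\mathbb E[A\psi(A)].\tag{B.5}$$
On the other hand,
$$\mathbb E\big[(A-\bar A)\psi(A)\big]=\mathbb E\big[(A-\bar A)(\psi(A)-\psi(\bar A))\big]+\mathbb E\big[(A-\bar A)\psi(\bar A)\big].$$
Both terms on the right are nonpositive, and the first is negative unless $A=\bar A$ a.s. Thus $A=\bar A(W)$, and equality holds throughout (B.5). In particular $\mu$ is hidden, $\mathbb EA=p_v$, $u_\infty=u(\zeta)$, and
$$\mathbb E\,\psi\big(\bar A(W+\zeta)\big)=U/R(\zeta)\quad\text{for $\mu$-a.e. }\zeta.\tag{B.6}$$

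From now on $A_v$ denotes the following version of the density $\bar A_v$:
$$A_v(w)=\limsup_nA_{v,n}(w),\qquad A_{v,n}(w)=p_v\int\mathcal E(\zeta^n;w)\,\mu_v(d\zeta).$$
The limit exists $\Gamma$-a.e. by martingale convergence. Each $A_{v,n}$ is a finite, log-convex, nondecreasing function of finitely many coordinates.

*Step 3: Volume and exposure are deterministic.* In this step $W$, $\zeta$, and $g$ denote pairs, and $\mu=\mu_0\otimes\mu_1$. Put
$$A(w)=A_0(w_0)+A_1(w_1),\qquad H(\zeta)=\mathbb E\frac1{A(W+\zeta)},$$
and let $A^{(n)}$ be the corresponding sum of the $A_{v,n}$. For $\mu$-a.e. $\zeta$ we have $0<A_v(W_v+\zeta_v)<\infty$ a.s. Since $A_{1-v}$ is the density of $p_{1-v}\Gamma_{\mu_{1-v}}$,
$$\psi_v(y)=p_{1-v}\int\mathbb E\frac1{A_{1-v}(W_{1-v}+\zeta_{1-v})+y}\,\mu_{1-v}(d\zeta_{1-v}).\tag{B.7}$$
By (B.6) and (B.7), the measure $\pi=\Sigma^{-1}p_0p_1H\mu$ is a probability equivalent to $\mu$, with marginals $\Sigma^{-1}p_v(U_v/R)\mu_v$. In particular, $\log R$ is $\pi$-integrable.

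Moreover, $A^{-2}\le(4A_0A_1)^{-1}$ and $\int\mathbb E[1/A_v(W_v+\zeta_v)]\,d\mu_v\le1/p_v$. Hence $\int H^2d\mu<\infty$, and therefore
$$\int\log^+(RH)\,d\pi<\infty.\tag{B.8}$$

*Step 3.1: A first-order inequality.* Fix $g\in\mathcal S^2$ with $R(g)>0$. Throughout, $t$ is a rational number in $[0,1]$. The function $t\mapsto A_v(W_v+(1-t)\zeta_v)$ is convex and nonincreasing. So
$$\dot A_v=\lim_{t\downarrow0}\frac{A_v(W_v+\zeta_v)-A_v(W_v+(1-t)\zeta_v)}t\in[0,\infty]$$
exists as an increasing limit. Put $S_t=A(W+(1-t)\zeta)$, $S=S_0$, and $\dot S=\dot A_0+\dot A_1$.

By (B.4), Lemma B.3(b) and (c), the Cameron–Martin formula, and the log-concavity of $R$, we have for $\mu_v$-a.e. $\zeta_v$
$$\mathbb E\Big[\mathcal E(tg_v;W_v)\,\psi_v\big(A_v(W_v+(1-t)\zeta_v)\big)\Big]\le\frac{U_v}{R((1-t)\zeta_v+tg_v)}\le\frac{U_v}{R(\zeta_v)}\Big(\frac{R(\zeta_v)}{R(g_v)}\Big)^t .$$
At $t=0$ there is equality, by (B.6). Subtract that equality, divide by $t$, and let $t\downarrow0$. We use two facts. First, $(\mathcal E(tg_v;W_v)-1)/t\to W_v(g_v)$ in $L^1$. Second, $\psi_v(y')-\psi_v(y)\ge|\psi_v'(y)|(y-y')\ge0$ for $y'\le y$, so Fatou's lemma applies to the increment of $\psi_v$. By (B.7), the result is
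$$p_{1-v}\int\mathbb E\Big[\frac{W_v(g_v)}S+\frac{\dot A_v}{S^2}\Big]\mu_{1-v}(d\zeta_{1-v})\le\frac{U_v}{R(\zeta_v)}\log\frac{R(\zeta_v)}{R(g_v)} .$$

The right side is bounded in $\zeta_v$. The first term on the left is absolutely integrable, with bound $\mathbb E|W_v(g_v)|$, because $\psi_v\le1$. So $\mathbb E[|W(g)|/S+\dot S/S^2]$ is $\mu$-integrable. Integrate against $p_v\mu_v$ and sum over $v$ to obtain
$$\int\Delta\,d\pi\le\int\log\frac{R(\zeta)}{R(g)}\,d\pi,\qquad\text{where }\ \Delta(\zeta)=\frac1{H(\zeta)}\,\mathbb E\Big[\frac{W(g)}S+\frac{\dot S}{S^2}\Big].\tag{B.9}$$

*Step 3.2: A tangent inequality.* We claim that
$$\log H(g)-\log H(\zeta)\le\Delta(\zeta)\quad\text{for $\mu$-a.e. }\zeta.\tag{B.10}$$
For $\varepsilon>0$, put
$$H_\varepsilon(t)=\mathbb E\Big[\mathcal E(tg;W)\,\frac{e^{-\varepsilon S}}{\varepsilon+S_t}\Big].$$
If $A$ is replaced by $A^{(n)}$, the Cameron–Martin formula turns this expression into
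$$\mathbb E\,\frac{\exp\big(-\varepsilon A^{(n)}(W+\zeta+tg)\big)}{\varepsilon+A^{(n)}(W+(1-t)\zeta+tg)} .$$
Sums of log-convex functions are log-convex, and hence convex. The integrand is therefore jointly log-concave in $t$ and finitely many Gaussian coordinates. Prékopa's theorem states that marginals of a log-concave function on a Euclidean space are log-concave. So the expectation is log-concave in $t$.

By Lemma B.3(b) and bounded convergence, for $\mu$-a.e. $\zeta$ this expectation tends to $H_\varepsilon(t)$ at every rational $t$. Hence
$$\log H_\varepsilon(1)-\log H_\varepsilon(0)\le t^{-1}\big(\log H_\varepsilon(t)-\log H_\varepsilon(0)\big).\tag{B.11}$$
Next,
$$\frac{H_\varepsilon(t)-H_\varepsilon(0)}t=\mathbb E\Big[\frac{\mathcal E(tg;W)-1}t\,\frac{e^{-\varepsilon S}}{\varepsilon+S_t}\Big]+\mathbb E\Big[\frac{S-S_t}t\,\frac{e^{-\varepsilon S}}{(\varepsilon+S_t)(\varepsilon+S)}\Big].$$
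For $\mu$-a.e. $\zeta$, the variable $\dot S$ is a.s. finite, so $S_t\to S$. The last integrand is at most $\varepsilon^{-2}e^{-\varepsilon S}\dot S\le C_\varepsilon\dot S/S^2$, which is integrable. The quotient therefore tends to
$$\mathbb E\Big[e^{-\varepsilon S}\Big(\frac{W(g)}{\varepsilon+S}+\frac{\dot S}{(\varepsilon+S)^2}\Big)\Big].$$
As $\varepsilon\downarrow0$, this tends to $H(\zeta)\Delta(\zeta)$ by dominated convergence. Also $H_\varepsilon(0)\uparrow H(\zeta)$ and $H_\varepsilon(1)\uparrow H(g)$. Thus (B.11) gives (B.10).

*Step 3.3: The strategies maximize $RH$.* Let $H^*=\sup\{R(g)H(g):g\in\mathcal S^2,\ R(g)>0\}$, which is positive. By (B.8), (B.9), and (B.10),
$$\log H^*\le\int\log(RH)\,d\pi<\infty .$$
By Lemma B.3(c), $RH\le H^*$ a.e. under every hidden law. It follows that $RH=H^*$ $\mu$-a.e.

Let $\zeta,\zeta'$ be independent with law $\mu$, and put $\zeta''=(\zeta+\zeta')/2$. The law of $\zeta''$ is hidden. By Prékopa's theorem, $\mathbb E[1/(\varepsilon+A^{(n)}(W+\cdot))]$ is log-concave. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ gives $H(\zeta'')\ge\sqrt{H(\zeta)H(\zeta')}$ a.s. Therefore, almost surely,
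$$H^*\ge R(\zeta'')H(\zeta'')\ge H^*\,\frac{R(\zeta'')}{\sqrt{R(\zeta)R(\zeta')}} .$$
The function $(z,u)\mapsto z\Lambda(u)$ is strictly log-concave where it is positive. So $z(\zeta_v)=z(\zeta_v')$ and $u(\zeta_v)=u(\zeta_v')$ a.s., for both $v$. Under $\mu_v$, volume and exposure are therefore constants $z_v$ and $u_v$.

*Step 4: The whole profile is deterministic.* In regime II, (A.5) provides $c,b>0$ such that $h_v=c\phi_b$ has volume $z_v$ and exposure $u_v$. For $\mu_v$-a.e. $\zeta$,
$$\int h_v\,d\zeta\ge c\,(z_v-b^{1-\theta}u_v)=\|h_v\|^2.\tag{B.12}$$
In regime III, take $h_v(x)=cx$ with volume $z_v$. Then $\int h_v\,d\zeta=\|h_v\|^2$.

Put $B_v=p_v\mathcal E(h_v;W_v)$, and choose $g_n\in\mathcal S$ increasing pointwise to $h_v$. Apply (B.4) to $g_n$ and pass to the limit. With the equality in (B.5), this gives
$$\mathbb E[B_v\psi_v(A_v)]\le p_vU_v/R(h_v)=\mathbb E[A_v\psi_v(A_v)].$$
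Since $A_v$ is the density of $p_v\Gamma_{\mu_v}$, the same approximation and (B.12) give
$$\mathbb E[A_v\psi_v(B_v)]=p_v\int\mathbb E\,\psi_v\big(B_ve^{\int h_vd\zeta}\big)\,\mu_v(d\zeta)\le p_v\,\mathbb E\,\psi_v\big(B_ve^{\|h_v\|^2}\big)=\mathbb E[B_v\psi_v(B_v)].$$
Adding the two inequalities yields $\mathbb E[(A_v-B_v)(\psi_v(A_v)-\psi_v(B_v))]\ge0$. Since $\psi_v$ is strictly decreasing, $A_v=B_v$ a.s.

Thus $\Gamma_{\mu_v}$ is the law of $W_v+h_v$. Dividing finite-dimensional characteristic functions by that of $W_v$ shows that $\mu_v$ is the point mass at $h_v\Pi$.

Against $P_\infty(h;\cdot)$, a profile $g$ earns $R(g)\,\mathbb E[\mathcal E(g;W_v)\psi_v(A_v)]$. The point mass at $g$ is hidden, by the Cameron–Martin theorem. By (B.4) and Lemma B.3(c), this payoff is at most $U_v$, and by (B.6) it equals $U_v$ at $g=h_v$. So $h$ is a limiting equilibrium, and $h=h^*$ by Appendix A.

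*Step 5: Conclusions.* The convergence (4.3) follows from Step 4, since $z_\infty=z(\zeta)$ and $u_\infty=u(\zeta)$.

By (3.1), the $\mathbb Q$-variance of $W_v^N(h_v^*-g_n)$ tends to $\|h_v^*-g_n\|^2$ as $N\to\infty$, and this tends to zero as $n\to\infty$. Thus $W_v^N(h_v^*)$ converges in law to $W_v(h_v^*)$, jointly with $(W_v^N,A_v^N)$. Consequently
$$\log A_v^N=\log p_v+W_v^N(h_v^*)-\tfrac12\|h_v^*\|^2+o_{\mathbb Q}(1).\tag{B.13}$$
Since $\mathbb E_{\mathbb Q}A_v^N=p_v=\mathbb EA_v$, the densities $A_v^N/p_v$ are uniformly integrable. The remainders in (B.13) therefore also vanish in probability given either value of $V$, which proves (4.4). Given $V=v$, the limiting law is obtained by weighting with $\mathcal E(h_v^*;W_v)$. This shifts $W_v(h_v^*)$ by $\|h_v^*\|^2$ and gives the stated normal law.

Finally, (4.3), (B.1), and the bound on $\int z_N^2M_v\,d\mu_v^N$ give $p_v\int z_NM_v\,d\mu_v^N\to z_v^*\Sigma$. The market maker breaks even, so the sum of these integrals over $v$ is $N^{-\gamma}$ times the liquidity traders' expected loss. Equality in (B.3) gives $p_vU_v=z_v^*\Lambda(u^*)\Sigma$, which is the claim about net profit. ∎

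## Appendix C. Proof of Theorem 5.1

(i) By Lemma B.2, the expected volume of medium orders is at most
$$2N\sum_{k\ge s_N/K}kf(k)+CN^\gamma=o(N).$$
Total volume is at least $\Xi_1(1)$, and $\Xi_1(1)/N\to f(1)>0$ in probability.

(ii) The variance has a positive limit because $D>0$. By (B.13), Lemma B.1, and uniform integrability, for all step functions $g_0,g_1$,
$$d_N:=\sum_v\mathbb E_{\mathbb Q}\big|A_v^N-p_vL_{g_v}^N\big|\ \longrightarrow\ \sum_vp_v\,\mathbb E\big|\mathcal E(h_v^*;W_v)-\mathcal E(g_v;W_v)\big|.$$
Given $\varepsilon>0$, choose $g_0,g_1$ so that the limit is below $\varepsilon$. Take any $K$ such that both vanish outside $[1/K,K]$. Let $\mathbb P'$ be the law of $(V,\omega)$ when the insider uses the corresponding Poisson baskets.

For every $\sigma$-field $\mathcal F$ of events determined by the tape,
$$\mathbb E\big|\mathbb E[V\mid\mathcal F]-\mathbb E'[V\mid\mathcal F]\big|\le d_N.\tag{C.1}$$
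To see this, let $\alpha_v$ and $\alpha_v'$ be the $\mathbb Q$-conditional expectations of $A_v^N$ and $p_vL_{g_v}^N$ given $\mathcal F$. Let $P$ and $P'$ be the two posteriors. Then
$$(\alpha_0+\alpha_1)(P-P')=(\alpha_1-\alpha_1')(1-P')-(\alpha_0-\alpha_0')P',$$
and (C.1) follows by taking absolute values and integrating under $\mathbb Q$.

Under $\mathbb P'$, the part $\omega^{\rm rest}$ is independent of $(V,\omega^{\rm med})$. Hence $\mathbb E'[V\mid\omega]=\mathbb E'[V\mid\omega^{\rm med}]$ and $\mathbb E'[V\mid\omega^{\rm rest}]=p$. By (C.1), the upper limit in assertion (ii) is at most $3\varepsilon$.

(iii) Under $\mathbb P'$ and for large $N$, write $Y_N=\Xi_1(1)+X+X'$, where $X$ is the net flow of medium orders. The variables $\Xi_1(1)$, $X'$, and $(V,X)$ are independent. The liquidity part of $X$ has mean zero and variance $O(N^{2\gamma})$, so $\mathbb E'|X|=O(N^\gamma)=o(\sqrt N)$.

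By unimodality, translating a Poisson law of mean $Nf(1)$ by an integer $j$ changes it by at most $C|j|/\sqrt N$ in total variation. The $\mathbb P'$-law of $(V,Y_N)$ is therefore within $o(1)$ of a product law. Since
$$\mathbb E\big|\mathbb E[V\mid Y_N]-p\big|=\sup_{|G|\le1}\mathbb E[(V-p)G(Y_N)],$$
the upper limit of the left side is at most $\varepsilon$. ∎

## Appendix D. Proof of Theorem 6.1

In regime I we have $\theta>0$ and $\gamma=\beta/\theta$. Subadditivity of $k\mapsto k^\theta$ gives $z_N\le u_N^{1/\theta}$. The function $u^{1/\theta}\Lambda(u)$ has the unique maximizer $u^*$. Hence $R_N\le R^*:=z^*\Lambda(u^*)$.

The insider can approach $R^*$ while changing the law of the tape negligibly.

- If $\theta=1$, he submits a Poisson number of one-share orders with mean $z^*N^\beta$. The resulting $\mathbb Q$-density has second moment $\exp((z^*)^2N^{2\beta-1}/f(1))\to1$.
- If $\theta<1$, he submits one order drawn from $f$ conditioned on $(z^*N^\gamma,(1+\varepsilon)z^*N^\gamma]$. The density is the number of orders on his side in this range, divided by its $\mathbb Q$-mean. That mean is of order $N^{1-a\gamma}\to\infty$.

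In both cases the density tends to $1$ in $L^2(\mathbb Q)$. Using (A.1), and letting $\varepsilon\downarrow0$ in the second case, we obtain
$$R^*\,\mathbb E_{\mathbb Q}|v-P_N|-o(1)\le U_v^N\le R^*\int M_v\,d\mu_v^N=\frac{R^*}{p_v}\,\mathbb E[P_N(1-P_N)].$$
Summing over $v$ gives
$$R^*-o(1)\le U_0^N+U_1^N\le R^*\Big(1-\frac{\operatorname{Var}P_N}{p_0p_1}\Big).$$
Hence $P_N\to p$ in $L^2$ and $U_v^N\to p_{1-v}R^*$.

It follows that $\int(R^*-R_N)M_v\,d\mu_v^N\to0$. On the support of $\mu_v^N$ we have $M_v\ge U_v^N/R^*$, so $R_N\to R^*$ in probability. This forces $u_N\to u^*$ and $z_N\to z^*$.

Finally, let $\theta<1$, and let $xN^\gamma$ be the insider's largest order. Then $x\le z_N\le x^{1-\theta}u_N$, so $x\to z^*$ in probability. ∎
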